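# ON DIRECT KERNEL ESTIMATION OF A MULTIVARIATE DENSITY RATIO: MINIMAX RATES ON THE TORUS AND A CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direct estimator of a density ratio smooths the ranks of one sample relative to a reference sample. On the line it needs no smoothness of the reference density. We determine how far this property extends to dimension $d\ge3$, using optimal transport ranks on the flat torus. The relative density is assumed $\beta$-Hölder with $\beta\ge1$. The reference quantile map is only assumed to be a diffeomorphism whose derivative has a logarithmic modulus of continuity. We construct a direct estimator of the relative distribution and show that it attains the minimax Wasserstein rate, which is $n^{-(\beta+1)/(2\beta+d)}+n^{-2/d}$, both up to arbitrarily small powers of $n$. An unknown reference therefore costs nothing in rate for $d=3,4$, and for $d\ge5$ it costs a power of $n$ exactly when $\beta>d/(d-4)$. We also find the minimax $L^1$ exponent for the ratio itself. For a Hölder reference density this exponent is attained by smoothing the reference distribution before ranking.

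## 1. Introduction

Consider independent samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_n$ from $G$, with densities $f$ and $g$, and write $\rho=f/g$. On the line $\rho=r\circ G$, where $r$ is the density of $G(X_1)$, called the relative density. Ćwik and Mielniczuk (1989) used this identity to define the direct estimator
$$\frac1{nh}\sum_{i=1}^nK\left(\frac{G_n(x)-G_n(X_i)}h\right),$$
in which $G_n$ is the empirical distribution function of the $Y_j$. Chen et al. (2009) compared it with the quotient of two density estimators. Motoyama and Maesono (2018) replaced $G_n$ by a kernel distribution estimator, and worked with four derivatives of $r$ but only one of $g$ in their hypotheses. The attraction of the direct method is that its rate is governed by $r$. It converges as fast as if $G$ were known, even when $f$ and $g$ are hard to estimate.

It is natural to ask whether this remains true in several dimensions, where density estimation is much harder. A multivariate direct estimator was proposed and tried numerically by Okuno (2023). Kpotufe (2017) and Holzmann and Meister (2026) estimate the ratio in the original coordinates. When $g$ is rough, however, $\rho$ generally has only one derivative in those coordinates, whatever the smoothness of $r$.

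We replace the distribution function by the optimal transport map $T$ from $G$ to the uniform law, following the multivariate ranks of Chernozhukov et al. (2017) and Ghosal and Sen (2022). Again $\rho=r\circ T$, with $r$ the density of $T(X_1)$. The difficulty is that, without smoothness, such maps can only be estimated at the rate $n^{-1/d}$ (Hütter and Rigollet (2021), Manole et al. (2024)). Substituting this rate into the direct estimator suggests a loss already for $d=3$.

We show that most of the rank error cancels. Apart from ordinary sampling noise, it affects the relative distribution essentially through its square $n^{-2/d}$. We also show that no estimator removes this term, however smooth $r$ is. The reason is that fine structure of $g$, too fine to be seen in the samples, moves the ranks of distant points.

Several ingredients have predecessors. Linearizations of transport maps were developed for uniform samples by Ambrosio et al. (2019) and Goldman et al. (2021), and for smooth densities on the torus by Manole et al. (2023). Our expansion must work without derivatives of $g$, and uses a div–curl cancellation in the spirit of Murat (1978). The order $n^{-2/d}$ is known for the empirical transport cost (Manole and Niles-Weed (2024)). Ranking a point by inserting it into the reference sample is the device of conformal prediction (Vovk et al. (2005)). The lower bound uses priors with matching moments, as in Lepski et al. (1999).

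Section 2 defines the estimator and bounds its mean error. Section 3 gives the minimax rates. The longer proofs are in the appendix.

## 2. The direct estimator and its mean error

Throughout, $d\ge3$. To avoid boundary effects the observations lie on the torus $\mathbf T^d=\mathbf R^d/\mathbf Z^d$, and functions on it are regarded as periodic. Let $U$ be the uniform law and $W_2$ the quadratic Wasserstein distance.

For each probability measure $P$ there is an almost everywhere unique map $Q_P(u)=u+\nabla\chi_P(u)$ carrying $U$ to $P$, with $\chi_P$ periodic and $|u|^2/2+\chi_P(u)$ convex. It satisfies $|Q_P(u)-u|\le\sqrt d/2$ and $\int|Q_P(u)-u|^2du=W_2^2(U,P)$. If $P$ has a density, it has an inverse $T_P$ almost everywhere (Cordero-Erausquin (1999), McCann (2001)). Put $Q=Q_G$ and $T=T_G$.

Fix $\Lambda>1$, $L>1$ and $\beta\ge1$. Let $\mathcal G$ be the set of $G$ for which $Q$ is continuously differentiable and
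$$\Lambda^{-1}I\le\nabla Q\le\Lambda I,\qquad\|\nabla Q(u)-\nabla Q(u')\|\le\frac{\Lambda}{\log(e+1/|u-u'|)}.\tag{1}$$
Every positive Hölder density satisfies (1) for some $\Lambda$ (Cordero-Erausquin (1999)), but (1) imposes no Hölder condition. Let $\mathcal R_\beta$ be the set of probability densities with $\|r\|_{C^\beta}\le L$. For an integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz. The model is
$$f=(r\circ T)\,g,\qquad r\in\mathcal R_\beta,\quad G\in\mathcal G .$$
Constants $c,C$ may depend on the fixed parameters, the kernel and $\varepsilon$, but not on $n$, $h$, $r$ or $G$.

We first expand the effect of replacing $G$ by another measure. Inequality (2) is known (see Manole et al. (2024)). The new statement is (3).

THEOREM 2.1. *Let $G\in\mathcal G$ and $r\in\mathcal R_\beta$. For every probability measure $P$,*
$$\|Q_P-Q\|_{L^2(U)}\le\Lambda W_2(P,G).\tag{2}$$
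*Moreover, there is a linear map $\phi\mapsto\psi_\phi$ from smooth functions to Lipschitz functions, with $\|\psi_\phi\|_{L^2(G)}\le C\|\phi\|_\infty$, such that for every $P$ and $0<\varepsilon<1$,*
$$\left|\int\phi(u)\{\rho(Q_P(u))-r(u)\}\,du-\int\psi_\phi\,d(P-G)\right|\le C\|\phi\|_{C^1}W_2(P,G)^{2-\varepsilon}.\tag{3}$$

PROOF. Let $\varphi(u)=|u|^2/2+\chi_G(u)$, with convex conjugate $\varphi^*$, and put $\mathcal E(u,x)=\varphi(u)+\varphi^*(x)-u\cdot x$. The first part of (1) gives
$$\frac1{2\Lambda}|x-Q(u)|^2\le\mathcal E(u,x)\le\frac\Lambda2|x-Q(u)|^2 .$$
Also, $\mathcal E(u,x)-|u-x|^2/2$ is a periodic function of $u$ plus a periodic function of $x$. Let $V\sim U$. Among random vectors $Z$ with law $P$ modulo $\mathbf Z^d$, the mean of $\mathcal E(V,Z)$ is therefore smallest for $Z=Q_P(V)$. Comparison with a $Z$ satisfying $E|Z-Q(V)|^2=W_2^2(P,G)$ proves (2).

For (3), put $A=(\nabla Q)\circ T$ and $w=(\phi\circ T)\nabla\rho$. By the Lax–Milgram theorem there is a unique $\psi=\psi_\phi\in H^1$ with integral zero such that
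$$\int(w-\nabla\psi)\cdot A\nabla\zeta\,dG=0\qquad\text{for all }\zeta\in H^1 .$$
It is linear in $\phi$, and $\|\psi\|_{H^1}\le C\|\phi\|_\infty$. Write $v=w-\nabla\psi$. Taking $\zeta=\chi\circ T$ shows that
$$\int v(Q(u))\cdot\nabla\chi(u)\,du=0\qquad\text{for every periodic Lipschitz }\chi.\tag{4}$$

We claim that $v$ is almost Lipschitz, although $w$ need not be continuous. Suppose first that $Q$ and $\rho$ are smooth. Second derivatives cancel in the curl of $w$:
$$\partial_jw_i-\partial_iw_j=\partial_j(\phi\circ T)\,\partial_i\rho-\partial_i(\phi\circ T)\,\partial_j\rho .$$
Thus the curl is bounded by $C\|\phi\|_{C^1}$. Decompose $w=\nabla\psi_0+v_0$ with $\operatorname{div}v_0=0$ and $\int\psi_0=0$. Then $\Delta v_{0,i}=\sum_j\partial_j(\partial_jw_i-\partial_iw_j)$. With $p=d/\varepsilon$, the Calderón–Zygmund inequality gives $\|v_0\|_{W^{1,p}}\le C\|\phi\|_{C^1}$.

Put $\psi_1=\psi-\psi_0$, so that $v=v_0-\nabla\psi_1$. By (4), $\operatorname{div}(v\circ Q)=0$. The chain rule turns this into
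$$\operatorname{tr}(A\nabla^2\psi_1)=\operatorname{tr}(A\nabla v_0).$$
For an equation of this form with continuous elliptic coefficients,
$$\|\psi_1\|_{W^{2,p}}\le C(\|\nabla v_0\|_p+\|\psi_1\|_p),$$
where $C$ depends only on $d$, $p$, the ellipticity bounds and the modulus of continuity (Gilbarg and Trudinger (2001), Theorem 9.11). Interpolation lets us replace $\|\psi_1\|_p$ by $\|\psi_1\|_2$, which is at most $C\|\phi\|_\infty$. Morrey's inequality now yields $\|v\|_{C^{1-\varepsilon}}\le C\|\phi\|_{C^1}$.

Integrate $\nabla\psi=(\phi\circ T)\nabla\rho-v$ along the segment from $x$ to $y$. For $|y-x|\le\sqrt d$ we obtain
$$\big|\psi(y)-\psi(x)-\phi(T(x))\{\rho(y)-\rho(x)\}+v(x)\cdot(y-x)\big|\le C\|\phi\|_{C^1}|y-x|^{2-\varepsilon}.\tag{5}$$

In the general case, mollify $\chi_G$ and $\rho$. This preserves (1) and the Lipschitz bound on $\rho$, which are all that we used. The corresponding $\psi$ and $v$ converge in $H^1$ and $L^2$. They are bounded in Lipschitz norm and in $C^{1-\varepsilon}$ respectively, so they also converge uniformly, and (5) persists.

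Finally take $x=Q(u)$ and $y=Q_P(u)$ in (5), and integrate over $u$. Since $y-x=\nabla(\chi_P-\chi_G)(u)$, the term containing $v$ vanishes by (4). Jensen's inequality and (2) give (3). ∎

We now define the estimator. Let $k=\lfloor n/3\rfloor$. For distinct points $z_0,\dots,z_k$ with empirical measure $P$, let $\mathcal C(z_0;z_1,\dots,z_k)$ be the set that $Q_P$ sends to $z_0$. It has volume $1/(k+1)$. The analogous cell on the unit interval is $[j/(k+1),(j+1)/(k+1)]$, where $j$ is the number of points below $z_0$.

Independently for each $i$, draw a subset $S_i\subset\{1,\dots,2k\}$ of size $k$ uniformly at random. Then draw the rank $R_i$ uniformly from $\mathcal C(X_i;Y_{S_i})$. If $F=G$, each $R_i$ is exactly uniform.

Let $K$ be an even Schwartz function whose Fourier transform equals 1 on $|\nu|\le1/2$ and 0 on $|\nu|\ge1$. Let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$. The direct estimators of $r$ and $\rho$ are
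$$\widehat r(u)=\frac1n\sum_{i=1}^nK_h(u-R_i),\qquad\widehat\rho(x)=(k+1)\int_{\mathcal C(x;Y_{2k+1},\dots,Y_{3k})}\widehat r(u)\,du .$$
Neither involves division by a density estimate. Averaging over the auxiliary randomization can only reduce the risks below.

Let $\Phi_0$ be the functions bounded by 1, and let $\Phi_1$ be those members of $\Phi_0$ with Lipschitz constant at most 1. Put
$$D_s(a,b)=\sup_{\phi\in\Phi_s}\int\phi\,(a-b)\,du,\qquad s=0,1 .$$
Thus $D_0$ is the $L^1$ distance. For probability densities, $D_1$ is equivalent to the Wasserstein distance $W_1$. On the line, $W_1$ is the area between two relative distribution functions.

THEOREM 2.2. *For $G\in\mathcal G$, $r\in\mathcal R_\beta$, $0<h\le1$, $\varepsilon>0$ and $s=0,1$,*
$$E\,D_s(\widehat r,r)\le Ch^s\left\{h^\beta+\frac1{\sqrt{nh^d}}+\frac{n^{-2/d+\varepsilon}}h\right\}.$$

PROOF. Given in the appendix.

The first two terms are those of a kernel estimator applied to the unobserved $T(X_i)$. The third is due to estimating the ranks.

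## 3. Minimax rates

Let $M_s(n)=\inf\sup E\,D_s(\bar r,r)$. The infimum is over all estimators $\bar r$ based on the two samples, and the supremum is over $r\in\mathcal R_\beta$ and $G\in\mathcal G$. When $G$ is known, the corresponding rate is $n^{-(\beta+s)/(2\beta+d)}$; for Wasserstein loss see Niles-Weed and Berthet (2022).

THEOREM 3.1. *Let $d\ge3$ and $\beta\ge1$. For every $\varepsilon>0$ and all large $n$,*
$$c\left\{n^{-\frac{\beta+1}{2\beta+d}}+n^{-\frac2d-\varepsilon}\right\}\le M_1(n)\le C\left\{n^{-\frac{\beta+1}{2\beta+d}}+n^{-\frac2d+\varepsilon}\right\}.$$
*If $\beta(d-4)<d$, then $M_s(n)\asymp n^{-(\beta+s)/(2\beta+d)}$ for both $s=0$ and $s=1$. These upper bounds are attained by $\widehat r$ with $h=n^{-1/(2\beta+d)}$.*

PROOF. Given in the appendix.

The condition $\beta(d-4)<d$ always holds for $d=3,4$. If $\beta(d-4)>d$, every estimator loses a power of $n$ in $D_1$ compared with known $G$. The lower bound $n^{-2/d-\varepsilon}$ is in fact proved for the single number $E\phi(T(X_1))$, with a particular smooth score $\phi$. For $d\ge5$, this mean rank score has no uniformly $\sqrt n$-consistent estimator in the model.

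For the $L^1$ error of $r$ with $\beta(d-4)\ge d$, our bounds do not match in general. Since $D_0\ge D_1$, the lower bound $cn^{-2/d-\varepsilon}$ applies, as does the rate for known $G$. Theorem 2.2 gives the upper bound $Cn^{-2\beta/\{d(\beta+1)\}+\varepsilon}$. We leave the exact exponent for $\beta(d-4)>d$ open.

We turn to the ratio itself, and to the idea of Motoyama and Maesono (2018) of smoothing the reference distribution. For $\gamma>0$ let $\mathcal G_\gamma=\{G\in\mathcal G:\|g\|_{C^\gamma}\le\Lambda\}$. Put
$$\widehat g(x)=\frac1k\sum_{j=2k+1}^{3k}K_b(x-Y_j),\qquad b=n^{-1/(2\gamma+d)} .$$
Let $\widehat G$ have density $\widehat g$ if this is positive, and let $\widehat G=U$ otherwise. With $\widehat T=T_{\widehat G}$ and $h=n^{-1/(2\beta+d)}$, define
$$f_*(u)=\frac1n\sum_{i=1}^nK_h(u-\widehat T(X_i)),\qquad g_*(u)=\frac1{2k}\sum_{j=1}^{2k}K_h(u-\widehat T(Y_j)),$$
$$\widetilde r=\frac{f_*}{\max(g_*,1/2)},\qquad\widetilde\rho=\widetilde r\circ\widehat T .$$
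Here $f_*\circ\widehat T$ is the multivariate form of their smooth direct estimator. The factor $g_*$ corrects for the smoothed ranks not being exactly uniform.

THEOREM 3.2. *Let $d\ge3$ and $\beta\ge1$, and let the loss of an estimator $\bar\rho$ be $\int|\bar\rho-\rho|\,dG$.*

*(i) Over $\mathcal R_\beta\times\mathcal G_\gamma$, the minimax risk is of exact order*
$$n^{-\frac\beta{2\beta+d}}+n^{-\frac{\gamma+1}{2\gamma+d}},$$
*and $\widetilde\rho$ attains it.*

*(ii) Let $\kappa=\min\{\beta/(2\beta+d),1/d\}$. Over $\mathcal R_\beta\times\mathcal G$, the risk of $\widehat\rho$ with $h=n^{-\kappa/\beta}$ is $O(n^{-\kappa})$. The minimax risk is at least $cn^{-\kappa-\varepsilon}$ for every $\varepsilon>0$ and all large $n$.*

PROOF. Given in the appendix.

**Example** Take $\beta=4$. The table gives the minimax exponents $a$ in $n^{-a}$. Its last column corresponds to a Lipschitz reference density.

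| $d$ | $D_1$, $G$ known | $D_1$, $G\in\mathcal G$ | ratio, $G$ known | ratio, $G\in\mathcal G$ | ratio, $G\in\mathcal G_1$ |
|---|---|---|---|---|---|
| 3 | 5/11 | 5/11 | 4/11 | 1/3 | 4/11 |
| 4 | 5/12 | 5/12 | 1/3 | 1/4 | 1/3 |
| 6 | 5/14 | 1/3 | 2/7 | 1/6 | 1/4 |
| 10 | 5/18 | 1/5 | 2/9 | 1/10 | 1/6 |

All the ratio exponents exceed $1/(d+2)$, the exponent for a general Lipschitz ratio. The last two columns show that, in these dimensions, smoothness of the reference distribution changes the attainable rate and not merely a constant.

## 4. Appendix

**Proof of Theorem 2.2.**
Write $\phi_h=K_h*\phi$ and $\sigma=h^s(nh^d)^{-1/2}$. We use the following fact three times. Let $Z_1,\dots,Z_N$ be i.i.d., with $N\ge k$, and let $\phi\mapsto H_\phi$ be linear with $EH_\phi(Z_1)^2\le C\|\phi\|_\infty^2$. Then
$$E\sup_{\phi\in\Phi_s}\left|\frac1N\sum_{j=1}^NH_{\phi_h}(Z_j)-EH_{\phi_h}(Z_1)\right|\le C\sigma.\tag{6}$$
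Indeed, $\phi_h$ is a trigonometric polynomial with frequencies $|\nu|\le1/h$, and its coefficients satisfy $\sum(1+|\nu|^2)^s|c_\nu|^2\le C$. By the Cauchy–Schwarz inequality, the square of the left side of (6) is at most
$$\frac CN\sum_{|\nu|\le1/h}(1+|\nu|^2)^{-s}\le C\sigma^2 .$$
The last step uses $d\ge3$.

Let $\bar\phi(x;Y_S)$ be the average of $\phi$ over $\mathcal C(x;Y_S)$. We have $\int\phi\,\widehat r=n^{-1}\sum_i\phi_h(R_i)$. We compare this sum with three quantities in turn. Each time, the expected supremum over $\Phi_s$ of the absolute difference is called the error.

Given the $Y_j$, the $R_i$ are i.i.d. By (6), the sum can be replaced with error $C\sigma$ by
$$J_1=\operatorname*{ave}_{|S|=k}\int\bar\phi_h(x;Y_S)\,\rho(x)\,dG(x).$$

For fixed $S\subset\{1,\dots,2k\}$, the $k$ points $Y_j$ with $j\le2k$ and $j\notin S$ are a sample from $G$ independent of $Y_S$. The ratio $\rho$ is bounded. Apply (6) given $Y_S$, and then average over $S$. With error $C\sigma$, this replaces $J_1$ by
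$$J_2=\operatorname*{ave}_{|S|=k}\frac1k\sum_{j\le2k,\ j\notin S}\bar\phi_h(Y_j;Y_S)\,\rho(Y_j).$$

Group the terms according to $S'=S\cup\{j\}$, and let $G_{S'}$ be the empirical measure of $Y_{S'}$. The cells of the points of $Y_{S'}$ partition the torus, so
$$J_2=\operatorname*{ave}_{|S'|=k+1}\int\phi_h(u)\,\rho(Q_{G_{S'}}(u))\,du .$$
Apply (3) with $P=G_{S'}$. Its linear term is bounded by (6), with $H_\phi=\psi_\phi$. For its remainder, $\|\phi_h\|_{C^1}\le Ch^{s-1}$. Also $EW_2^2(G_{S'},G)\le Cn^{-2/d}$. This is the classical matching bound for $G=U$ and $d\ge3$ (Talagrand (1994)), and it carries over because $Q$ is Lipschitz. Hence $J_2$ can be replaced by $J_3=\int\phi_hr$ with error $C(\sigma+h^{s-1}n^{-2/d+\varepsilon})$.

It remains to bound the bias. The functions $\phi_{2h}$ and $r-K_h*r$ have no frequency in common. Therefore
$$\left|\int\phi r-J_3\right|=\left|\int(\phi-\phi_{2h})(r-K_h*r)\right|\le Ch^sh^\beta .$$
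Adding the four bounds proves the theorem. ∎

**A radial perturbation.**
The lower bounds use the following family. Fix a smooth function $m\ge0$, not identically zero, with support in $(1/8,1/4)$. For $q\ge2$ and small $|t|$, define
$$T_t(y)=y\{1+t\,m(|y|)\}^{1/q},\qquad y\in\mathbf R^q .$$
This radial diffeomorphism is a gradient, and it is the identity for $|y|\ge1/4$. Its Jacobian determinant is exactly linear in $t$:
$$\det\nabla T_t=1+t\,\omega,\qquad\omega(y)=m(|y|)+|y|m'(|y|)/q,\qquad\int\omega=0 .$$
Write $T_t^{-1}(y)=y+\nabla\lambda_t(y)$, where $\lambda_t(y)=0$ for $|y|\ge1/4$. Then $\lambda_t(y)$ is smooth in $(t,y)$ and $\lambda_0=0$.

Let $a_q$ be the area of the unit sphere and $z(x)=x\{1+tm(x)\}^{1/q}$. Integration by parts and polar coordinates give
$$q\int\lambda_t=-\int y\cdot\nabla\lambda_t\,dy=a_q\int_0^{1/4}\{z(x)-x\}z(x)^qz'(x)\,dx .$$
Integrating by parts once more,
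$$\Theta(t):=\int\lambda_t=\frac{a_q}{q(q+1)}\int_0^{1/4}x^{q+1}\left[\{1+tm(x)\}^{1+1/q}-1\right]dx.\tag{7}$$
Since $1+1/q$ is not an integer, every Taylor coefficient of $\Theta$ of positive order is nonzero.

**Proof of Theorem 3.1.**
The upper bounds follow from Theorem 2.2. For the second assertion, note that $\beta(d-4)<d$ is equivalent to $(\beta+1)/(2\beta+d)<2/d$, so that the third term is negligible for small $\varepsilon$.

The lower bound $cn^{-(\beta+s)/(2\beta+d)}$ holds already for $G=U$. Take $h=n^{-1/(2\beta+d)}$ and $r=1+ch^\beta\sum_j\pm e_j$. Here the $e_j$ are of order $h^{-d}$ disjoint translates of a smooth bump of width $h$, unit height and integral zero. We have $D_s(\bar r,r)\ge ch^s\sum_j|\int e_j(\bar r-r)|$, and Assouad's lemma (Tsybakov (2009), Section 2.7) gives the bound.

We now prove $M_1(n)\ge cn^{-2/d-\varepsilon}$. Put $q=d-1$ and $x=(x',x_d)$, and let $\nabla'$ and $\Delta'$ act on $x'$.

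*Step 1. The ratio and the score.* Fix a smooth positive nonconstant function $\rho=\rho(x_1)$ with integral 1, such that $\rho=1$ on $[0,1/2]$ and $\|\rho\|_{C^\beta}<L$. Let $\phi(x)=c_0\rho'(x_1)\cos2\pi x_d$, with $c_0>0$ so small that $\phi\in\Phi_1$. It suffices to prove the lower bound for estimating $\theta=\int\phi r$.

Let $\psi$ solve $\Delta\psi=\operatorname{div}(\phi\nabla\rho)$ with $\int\psi=0$. Then $\psi=\Psi(x_1)\cos2\pi x_d$, where $\Psi$ is periodic and
$$\Psi''-4\pi^2\Psi=c_0(\rho'^2)' .$$
The function $\Psi$ does not vanish identically on any subinterval of $[0,1/2]$. Otherwise it would vanish on all of $[0,1/2]$. Multiplying the equation by $e^{2\pi x_1}$ and integrating over $[1/2,1]$ would then give $\int\rho'^2e^{2\pi x_1}dx_1=0$, which is false.

Hence there is a box $B\subset\{1/8<x_1<3/8\}$ on which $\partial_d^2\psi=-4\pi^2\psi$ has constant sign and is bounded away from zero. On $B$ we also have $\Delta\psi=0$.

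*Step 2. The reference densities.* Fix $0<\eta<1/2$ and an integer $M\ge1$. Define
$$\delta^{-(d-\eta)}=n^{1+2/M},\qquad\ell=\delta^{1-\eta},\qquad\alpha=\frac\eta{4(M+1)},\qquad\tau=\delta^{2\alpha}.$$
Pack $B$ with $J\asymp n^{1+2/M}$ disjoint cells, with centres $z_j$, side $\delta$ in the coordinates $x'$ and side $\ell$ in $x_d$. Fix a smooth nonzero $\zeta$ with $0\le\zeta\le1$ and support in $(-1/2,1/2)$.

Given $\xi_j\in[0,(M+1)\tau]$, define on cell $j$
$$y=\frac{x'-z_j'}\delta,\qquad t=\xi_j\,\zeta\!\left(\frac{x_d-z_{j,d}}\ell\right),\qquad g(x)=1+t\,\omega(y),\qquad\widetilde\chi(x)=\delta^2\lambda_t(y).$$
Outside the cells put $g=1$ and $\widetilde\chi=0$. Both $g$ and $f=\rho g$ are probability densities. All estimates below are uniform in $(\xi_j)$.

We check that these pairs belong to the model. We have $\|g-1\|_{C^\alpha}\le C\delta^\alpha\to0$. The map $\mu\mapsto\det(I+\nabla^2\mu)-1$ sends mean-zero functions in $C^{2+\alpha}$ to mean-zero functions in $C^\alpha$, and its derivative at zero is the isomorphism $\Delta$. By the inverse function theorem, $T(x)=x+\nabla\mu(x)$ with $\|\mu\|_{C^{2+\alpha}}\to0$. Thus $G\in\mathcal G$ for large $n$.

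Outside $\{1/8\le x_1\le3/8\}$ we have $\det(I+\nabla^2\mu)=1$. Interior Schauder estimates and interpolation show that every derivative of $\mu$ tends to zero on compact subsets of that region. Also $r=\rho\circ Q$ equals 1 near $\{1/16\le u_1\le7/16\}$ for large $n$. Consequently $r\to\rho$ with all derivatives, and $r\in\mathcal R_\beta$ for large $n$.

*Step 3. Expansion of $\theta$.* The map $\widetilde Q(u)=u+(\nabla'\widetilde\chi(u),0)$ carries $U$ to $G$, because it does so on each slice of constant $u_d$. It is not in general a gradient. We have
$$|\nabla'\widetilde\chi|\le C\delta,\qquad|\partial_d\widetilde\chi|\le C\delta^2/\ell=C\delta^{1+\eta},\qquad\|\nabla^2\widetilde\chi\|\le C\tau .$$
Hence $u+\nabla\widetilde\chi(u)$ is the optimal map onto a law within $C\delta^{1+\eta}$ of $G$ in $W_2$. Inequality (2) uses only the first part of (1), so it applies to this map. It gives
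$$\|Q-\widetilde Q\|_2\le C\delta^{1+\eta}.\tag{8}$$

On the support of $\phi$ we have $\widetilde Q(u)=u$. By Taylor's formula and (8),
$$\theta-\int\phi\rho=\int\phi\nabla\rho\cdot(Q(u)-u)\,du+O(\delta^{2+2\eta}).$$
Since $Q(u)-u$ is a gradient, $\phi\nabla\rho$ may be replaced here by $\nabla\psi$. Since $Q$ and $\widetilde Q$ carry $U$ to the same law, (8) also gives
$$0=\int\{\psi(Q)-\psi(\widetilde Q)\}\,du=\int\nabla\psi(u)\cdot(Q-\widetilde Q)\,du+O(\delta^{2+\eta}).$$
Combine these two relations, integrate by parts, and use $-\Delta'\psi=\partial_d^2\psi$ on $B$:
$$\theta-\int\phi\rho=\int\nabla'\psi\cdot\nabla'\widetilde\chi+O(\delta^{2+\eta})=\int\widetilde\chi\,\partial_d^2\psi+O(\delta^{2+\eta}).$$
Replacing $\partial_d^2\psi$ by its value at the centre of each cell costs $O(\delta^2\ell)=O(\delta^{2+\eta})$. With $\bar\Theta(\xi)=\int\Theta(\xi\zeta(x))\,dx$, we obtain
$$\theta=\int\phi\rho+\delta^2\cdot\delta^q\ell\sum_{j=1}^J\partial_d^2\psi(z_j)\,\bar\Theta(\xi_j)+O(\delta^{2+\eta}).\tag{9}$$
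By (7), $\bar\Theta^{(M+1)}(0)\ne0$. Note also that $J\delta^q\ell\asymp1$.

*Step 4. Two priors.* Let the $\xi_j$ be i.i.d., taking the value $i\tau$ with probability $2^{-M}\binom{M+1}i$. Under the first prior $i$ runs over the even integers in $[0,M+1]$, and under the second over the odd ones. The difference of the two expectations of a function is $\pm2^{-M}$ times its finite difference of order $M+1$. Thus the priors have equal moments up to order $M$, whereas their means of $\bar\Theta$ differ by at least $c\tau^{M+1}=c\delta^{\eta/2}$.

The sum term in (9) has standard deviation $O(\delta^2J^{-1/2})=O(\delta^{2+\eta})$. Under the two priors, $\theta$ is therefore within $O_P(\delta^{2+\eta})$ of two constants that differ by at least $c\delta^{2+\eta/2}$.

The likelihood of the two samples factors over the cells. The factor of cell $j$ is a polynomial in $\xi_j$ of degree at most the number of observations in that cell. The two mixture densities thus agree whenever no cell contains more than $M$ observations. Each cell has probability $\delta^q\ell$ under both $F$ and $G$. The total variation distance between the mixtures is consequently at most
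$$J\,(2n\delta^q\ell)^{M+1}\le Cn^{M+1}J^{-M}=O(1/n).$$

No estimator can distinguish the two constants, so its maximal risk for $\theta$ is at least
$$c\delta^{2+\eta/2}=c\,n^{-(1+2/M)(2+\eta/2)/(d-\eta)} .$$
Choosing $M$ large and $\eta$ small completes the proof. ∎

**Proof of Theorem 3.2.**

*Upper bound in (i).* Let $\Omega$ be the event $\|\widehat g/g-1\|_\infty\le c_1$, where $c_1$ is a small constant. By Bernstein's inequality on a grid of polynomial size, $P(\Omega^c)$ decays faster than any power of $n$. Since $|\widetilde r|\le Ch^{-d}$, the event $\Omega^c$ is negligible.

On $\Omega$ both densities are bounded below, so $W_2(\widehat G,G)\le C\|\widehat g-g\|_{H^{-1}}$ (Peyre (2018)). Fourier expansion gives
$$E\|\widehat g-g\|_{H^{-1}}^2\le C(b^{2\gamma+2}+b^{2-d}/n)\le Cb^{2\gamma+2}.$$
Put $e=\int|\widehat T-T|\,dG$. On $\Omega$, inequality (2) gives
$$e\le2\int|u-T(Q_{\widehat G}(u))|\,du\le2\Lambda^2W_2(\widehat G,G).$$
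Hence $E(e\,1_\Omega)\le Cb^{\gamma+1}$.

Condition on $\widehat g$, within $\Omega$. The density of $\widehat T(Y_1)$ is within $2c_1$ of 1, and that of $\widehat T(X_1)$ is bounded. Thus $f_*(u)$ and $g_*(u)$ have variances at most $C/(nh^d)$, and $Eg_*(u)\ge1/2$. It follows that
$$|\widetilde r-r|\le2|f_*-rg_*|+2L|g_*-Eg_*| .$$
Write $\Gamma_u(v)=K_h(u-v)\{r(v)-r(u)\}$. Then
$$\begin{aligned}E\{f_*(u)-r(u)g_*(u)\}={}&(K_h*r-r)(u)+\int\{\Gamma_u(\widehat T)-\Gamma_u(T)\}\,dG\\&+\int K_h(u-\widehat T)\{r(T)-r(\widehat T)\}\,dG .\end{aligned}$$
Because $r$ is Lipschitz, $\int|\Gamma_u(v)-\Gamma_u(v')|\,du\le C|v-v'|$. Each of the last two terms therefore has $L^1$ norm at most $Ce$. This gives
$$E\|\widetilde r-r\|_1\le C\{h^\beta+(nh^d)^{-1/2}+e\}.$$
Finally, $\int|\widetilde\rho-\rho|\,dG\le2\|\widetilde r-r\|_1+Ce$. Taking expectations over $\widehat g$ proves the bound.

*Upper bound in (ii).* Let $Y_0\sim G$ be independent of the data. Let $P$ be the empirical measure of $Y_0,Y_{2k+1},\dots,Y_{3k}$, and let $R_0$ be uniform on the cell of $Y_0$. By exchangeability, $(R_0,Y_0)$ has the law of $(V,Q_P(V))$, with $V\sim U$ independent of $P$. This pair is independent of $\widehat r$. By Jensen's inequality and (2),
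$$E\int|\widehat\rho-\rho|\,dG\le E|\widehat r(V)-\rho(Q_P(V))|\le E\,D_0(\widehat r,r)+Cn^{-1/d}.$$
Now use Theorem 2.2 with $h=n^{-\kappa/\beta}$. All its terms are $O(n^{-\kappa})$ for small $\varepsilon$, because $\kappa(2+d/\beta)\le1$ and $\kappa(1+1/\beta)<2/d$.

*Lower bounds.* The bound $cn^{-\beta/(2\beta+d)}$ was obtained with $G=U$ in the proof of Theorem 3.1.

For the other term, fix a smooth positive $r\in\mathcal R_\beta$ that is a nonconstant affine function of $u_1$ on some cube. Pack this cube with of order $\delta^{-d}$ cubic cells of side $\delta=n^{-1/(2\gamma+d)}$ and centres $z_j$. Take $q=d$ in the radial perturbation. On cell $j$ put
$$T(x)=z_j+\delta\,T_{\xi_j}\!\left(\frac{x-z_j}\delta\right),\qquad\xi_j\in\{0,c_2\delta^\gamma\},$$
and put $T(x)=x$ elsewhere. Let $g=\det\nabla T$ and $f=(r\circ T)g$.

For small $c_2$ we have $\|g\|_{C^\gamma}\le\Lambda$. Also $\nabla T\to I$ in $C^\alpha$ for $0<\alpha<\min(\gamma,1)$. Hence $G\in\mathcal G_\gamma$ and $T=T_G$ for large $n$.

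Changing $\xi_j$ alters $f$ and $g$ only on cell $j$, and by at most $Cc_2\delta^\gamma$. The squared Hellinger distance between the two resulting laws of the data is at most $Cnc_2^2\delta^{2\gamma+d}=Cc_2^2$. The same change alters $\rho=r\circ T$ on that cell by at least $c\delta^{\gamma+1+d}$ in $L^1$. Since $g\ge1/2$, Assouad's lemma gives the lower bound $c\delta^{\gamma+1}$.

This proves (i). The lower bound in (ii) follows from $\mathcal G_\gamma\subset\mathcal G$, on taking $\gamma$ small. ∎
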